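# Gradient Ascent Meta-Learns Bayes-Optimal Bandit Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit policy can be meta-learned by gradient ascent on instances sampled from an unknown prior. It has been open whether this reaches the Bayes-optimal policy efficiently. We prove that it does in the setting of the Gittins index theorem, where arms are independent and the horizon is geometric. Our policy is a variant of Thompson sampling whose sampling distributions are learned. For identically distributed arms, its suboptimality relative to the best history-dependent policy is controlled by its reward gradient, with constants that depend on neither the prior nor the number of posterior states. Projected stochastic gradient ascent with weight decay then finds an $\varepsilon$-optimal policy from any initialization, in time polynomial in the number of arms, the mean horizon, and $1/\varepsilon$. After a simple resampling of training instances, this holds for Bernoulli and Gaussian bandits with every product prior. We also show that a policy class with concave Bayes reward needs exponentially many parameters to contain the optimal policies.

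## 1 Introduction

In a *Bayesian bandit*, the problem instance is drawn from a prior, and a policy is judged by its expected total reward, the *Bayes reward*. When the prior is known, the arms are independent, and rewards are discounted, the optimal policy is given by the Gittins index (Gittins, 1979). In practice, one often has only sampled instances.

Boutilier et al. (2020) and Kveton et al. (2020) proposed to use these instances directly. Their algorithm, `GradBand`, runs a differentiable policy on them and ascends the Bayes reward. In their experiments, the learned policies come close to the Gittins index. Their optimization guarantee is much narrower. It says that the Bayes reward of a two-armed Gaussian explore-then-commit policy is concave in its one parameter. They regard the loss of Bayes optimality as the price of the method, and ask for other concave classes and for convergence guarantees.

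The general theory of policy gradients does not answer this question. Tabular results need parameters for every joint posterior state, and there are exponentially many in the number of arms. In a small policy class, gradient ascent can stop at a bad local maximum even when the class contains the optimal policy (Bhandari and Russo, 2024).

We show that Bayes optimality need not be given up. In our policy, each arm holds a random score, drawn from a learned distribution that depends on the state of that arm. We prove four results.

1. **Stationary points are nearly Bayes optimal.** For i.i.d. arms, the gradient bounds the suboptimality relative to *all* policies. This holds for any prior and any reward distributions with means in $[0,1]$ (Theorem 1).
2. **`GradBand` converges in polynomial time.** With projection and weight decay, its last iterate is $\varepsilon$-optimal from any initialization (Theorem 2). It never estimates a prior, a value function, or an index.
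3. **Two-armed training suffices.** The suboptimality on $K$ arms is at most the sum of the suboptimalities on all pairs (Theorem 5). This extends the guarantee to arms with different priors.
4. **Concavity is too expensive.** A concave class that contains the optimal policies has at least $2^K-K-1$ parameters (Theorem 7).

Section 2 defines the problem. Section 3 presents the policy, the algorithm, and the main theorems. Section 4 derives the reward gradient. Sections 5 and 6 treat different priors and concavity, and Section 7 reviews earlier work. The proofs are in the appendices.

## 2 Problem Setting

### 2.1 Bayesian Bandits

There are $K\ge2$ independent arms. An arm has observed *states* $X_0,X_1,\dots$, where $X_k$ lies in a standard Borel space $\mathcal S_k$. These *layers* are disjoint. Pulls of an arm are numbered from $0$. Pull $k$ reveals a reward $Y_k$ and the next state $X_{k+1}$, whose joint law given the past depends only on $X_k$. We assume that
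$$\rho_s=\mathbb E[Y_k\mid X_k=s]\in[0,1].$$
For gradient estimation only, we also assume that $\mathbb E[Y_k^2\mid X_k]\le2$. Every Bayesian bandit with a product prior and means in $[0,1]$ has this form, because $X_k$ can be the whole history of the arm. The state $X_0$ may hold features of the arm.

**Example 1 (Bernoulli and Gaussian arms).** The mean $\theta$ has an arbitrary prior on $[0,1]$. Given $\theta$, the rewards are i.i.d. $\mathrm{Ber}(\theta)$ or i.i.d. $\mathcal N(\theta,1)$. The state is $X_k=(k,\sum_{l<k}Y_l)$.

The horizon $T$ is geometric with mean $n>1$, independent of everything else, and not revealed in advance. Let $\gamma=1-1/n$. The Bayes reward $r(\pi)$ is the expected total reward of policy $\pi$ in $T$ rounds, which equals its expected $\gamma$-discounted reward. Let $r^*$ be the supremum over all history-dependent policies, and let $J^*=r^*/n$. Then $r^*-r(\pi)$ is the excess of the Bayes regret of $\pi$ over the optimal one.

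The meta-learner can run policies on independent sampled instances. It has no other access to the prior.

### 2.2 Optimal Bayes Reward

The analysis uses one classical result. Consider a single arm that can be retired at any time for a payoff $\ell\in[0,1]$. Its optimal normalized value from state $s$ is the bounded solution of
$$\phi_s(\ell)=\max\{\ell,\ (1-\gamma)\rho_s+\gamma\,\mathbb E_s[\phi_{s'}(\ell)]\},\tag{1}$$
where $s'$ is the next state. The function $\phi_s$ is convex and $1$-Lipschitz, and $\phi_s(1)=1$. The *Gittins index* is $\nu_s=\min\{\ell:\phi_s(\ell)=\ell\}$. The *charge* of pull $k$ is $\underline\nu_k=\min_{l\le k}\nu_{X_l}$.

Let $\phi_i$ be the average of $\phi_s$ over the initial state of arm $i$. Let $\#(\ell)\le\infty$ be the number of charges above $\ell$ in the infinite sequences of all arms. For any number of independent arms, including one, and any initial laws,
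$$J^*=\int_0^1\mathbb E\big[1-\gamma^{\#(\ell)}\big]\,d\ell=1-\int_0^1\prod_i\phi_i'(\ell)\,d\ell\tag{2}$$
(Whittle, 1980; Weber, 1992; El Karoui and Karatzas, 1993).

## 3 Bandit Policy Optimization

### 3.1 Policy `ScoreTS`

Fix a depth $H\ge1$ and a warm-up probability $\eta\in(0,1]$. Let $\mathcal S=\bigcup_{k<H}\mathcal S_k$. The parameter of the policy is a *table* $p=(p_s)_{s\in\mathcal S}$, a measurable family of probability densities on $[0,1]$ that is shared by all arms.

The policy $\pi_p$ works as follows. Each arm independently draws a warm-up length $k_0$. It is $0$ with probability $1-\eta$, and uniform on $\{0,\dots,H-1\}$ otherwise. When the arm enters state $X_k$, it gets the *score*
$$Z_k\sim p_{X_k}\ \text{ if }k_0\le k<H,\qquad Z_k=0\ \text{ otherwise}.$$
In each round, the arm with the lowest current score is pulled, with ties broken by arm index.

Thus the warm-up pulls come first, and an arm that has been pulled $H$ times is pulled forever. In between, the policy resembles Thompson sampling, except that the sampling distributions are learned and only the pulled arm draws again. We write $J(p)=r(\pi_p)/n$.

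### 3.2 Algorithm `GradBand`

To get finitely many parameters, we partition $\mathcal S$ into $N$ measurable *cells*, each inside one layer. Each cell has a representative state, and $\bar s$ denotes the representative of the cell of $s$. Let $\vartheta_s$ be $|\rho_s-\rho_{\bar s}|$ plus the total variation distance between the next-state laws of $s$ and $\bar s$. The *distortion* of the partition is
$$\vartheta=\sum_{k<H}\gamma^k\,\mathbb E[\vartheta_{X_k}].$$
When $\mathcal S$ is finite, singleton cells give $\vartheta=0$.

Let $\mathcal W$ be the set of tables with one density $p_c$ per cell $c$, where $p_c$ is constant on each of $M$ equal bins and is at least $\chi>0$. We use the inner product $\langle p,v\rangle=\sum_c\int_0^1p_cv_c$, and denote by $\Pi$ the projection onto $\mathcal W$.

One run of $\pi_p$ gives the score-function estimate
$$\frac1n\sum_{\text{draws }Z\sim p_c}\nabla\log p_c(Z)\times(\text{reward collected after the draw}).\tag{3}$$
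This is the Thompson sampling gradient of Kveton et al. (2020) and Min et al. (2020). Let $\hat g^j$ be its average over $m$ runs of $\pi_{p^j}$ on fresh instances. Starting from any $p^0\in\mathcal W$, we update
$$p^{j+1}=\Pi\big(p^j+\alpha(\hat g^j-\beta p^j)\big),\qquad j=0,\dots,L-1,\tag{4}$$
and output $p^L$. This is `GradBand` with a projection and weight decay $\beta$.

### 3.3 Theory

We measure stationarity by the largest directional derivative toward another table,
$$\operatorname{gap}(p)=\sup_{\tilde p}\ \frac{d}{dt}J\big(p+t(\tilde p-p)\big)\Big|_{t=0}.$$

**Theorem 1.** *Let the arms be i.i.d. and $C=4KH^{9/2}\eta^{-5/2}$. Then every table $p$ satisfies*
$$J^*-J(p)\le C\sqrt{\operatorname{gap}(p)}+K(2\eta+\gamma^H).$$

Appendix B contains a sketch and the proof. The last term is the cost of the warm-up and the finite depth, and it can be made arbitrarily small. Nothing in the bound depends on the prior or on the size of the state space.

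**Theorem 2.** *Let the arms be i.i.d. and $\varepsilon,\delta\in(0,1)$. Set*
$$\varepsilon_0=\frac{\varepsilon}{4n},\qquad\eta=\frac{\varepsilon_0}{2K},\qquad H=\Big\lceil n\log\frac K{\varepsilon_0}\Big\rceil,\qquad\Lambda=K^2H.$$
*Take any partition with $\vartheta\le\varepsilon_0^2/(16KC^2)$, and set*
$$\beta=\frac{\varepsilon_0^2}{4N^2C^2},\quad\chi=\frac\beta{48\Lambda},\quad M=\Big\lceil\frac\Lambda{\beta\chi}\Big\rceil,\quad\alpha=\frac1{2\Lambda},\quad L=\Big\lceil\frac{18\Lambda NM}{\beta^2\chi^2}\Big\rceil,\quad m=\Big\lceil\frac{4K^2H^2ML}{\beta\chi^2\delta}\Big\rceil.$$
*Then for any $p^0\in\mathcal W$, we have $r^*-r(\pi_{p^L})\le\varepsilon$ with probability at least $1-\delta$.*

**Corollary 3.** *For i.i.d. Bernoulli or Gaussian arms with an arbitrary unknown prior on $[0,1]$, the partition can be chosen independently of the prior so that the number of sampled instances and the expected running time are polynomial in $K$, $n$, $1/\varepsilon$, and $1/\delta$.*

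Both claims are proved in Appendix C. Theorem 2 does not follow from Theorem 1 by simply taking many bins, because binning creates bad stationary points.

**Example 2.** Let $K=2$ and $H=1$, and let $X_0$ reveal the mean, which is uniform on $\{1,0.6,0.4,0\}$. Put the scores of these four states in bins $1,2,2,3$, respectively. For every $M\ge3$, no state gains by moving to another bin. Yet the two middle states are ordered at random, and $J^*-J=1/80$.

Weight decay removes such points. The Bayes reward is invariant under increasing transformations of all scores. This symmetry yields a conservation law, which forces the scores at a regularized stationary point to spread over many bins (Lemma 10).

## 4 Reward Gradient

For i.i.d. arms, the Bayes reward and its gradient can be written in terms of one arm. Let $P_s$ be the distribution function of $p_s$. For a function $h$ on $\mathcal S$, let
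$$\mathbb Q[h_s]=\sum_{k<H}\gamma^k\,\mathbb E[h_{X_k}].$$
Note that $\mathbb Q[1]\le H$.

Fix $u\in[0,1]$ and pull one arm until its score exceeds $u$. This takes $\tau(u)=\min\{k:Z_k>u\}\le\infty$ pulls. The resulting discount and reward are
$$G(u)=\mathbb E\big[\gamma^{\tau(u)}\big],\qquad R(u)=(1-\gamma)\,\mathbb E\Big[\sum_{k<\tau(u)}\gamma^k\rho_{X_k}\Big].$$
Let $\sigma_k(u)=\min\{l>k:Z_l>u\}$. For $s\in\mathcal S_k$ with $k<H$, define
$$\begin{aligned}\mu_s(u)&=\mathbb P(k_0\le k\le\tau(u)\mid X_k=s),\\A_s(u)&=\mathbb E\big[1-\gamma^{\sigma_k(u)-k}\ \big|\ X_k=s,\ k_0\le k\big],\\B_s(u)&=(1-\gamma)\,\mathbb E\Big[\sum_{k\le l<\sigma_k(u)}\gamma^{l-k}\rho_{X_l}\ \Big|\ X_k=s,\ k_0\le k\Big].\end{aligned}$$
Here $\mu_s$ is the probability of reaching $s$. The functions $A_s$ and $B_s$ are the discounted length and reward of the run of pulls that starts there. All three are continuous and nondecreasing in $u$, and $0\le B_s\le A_s\le1$. Because of the event $k_0=k$,
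$$\kappa\le\mu_s\le1,\qquad\text{where }\kappa=\eta/H.$$

The discounted time and reward of the other $K-1$ arms are
$$x(u)=1-G(u)^{K-1},\qquad y(u)=(K-1)\int_0^uG^{K-2}\,dR.$$
All integrals are Stieltjes integrals in $u$, over $[0,1]$ unless stated otherwise. We have $G(1)=0$ and $0\le dR\le-dG$. Hence $x(1)=1$ and $0\le dy\le dx$.

**Lemma 4.** *Let the arms be i.i.d. For any $a\le u$,*
$$\begin{aligned}G(a)-G(u)&=\mathbb Q\big[\mu_s(a)(P_s(u)-P_s(a))A_s(u)\big],\\R(u)-R(a)&=\mathbb Q\big[\mu_s(a)(P_s(u)-P_s(a))B_s(u)\big].\end{aligned}\tag{5}$$
*For some $J_0\ge0$ that does not depend on $p$,*
$$J(p)=J_0+K\int G^{K-1}\,dR.\tag{6}$$
*For any table $\tilde p$ with distribution functions $\tilde P_s$,*
$$\frac d{dt}J\big(p+t(\tilde p-p)\big)\Big|_{t=0}=K\,\mathbb Q\Big[\int\mu_s(\tilde P_s-P_s)(B_s\,dx-A_s\,dy)\Big].\tag{7}$$

The proof is in Appendix A. Equation (7) says that lowering the score of $s$ brings its reward $B_s$ forward by $dx$, and delays the reward $dy$ of the other arms by $A_s$.

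## 5 Arms with Different Priors

Theorem 1 is false when the arms have different priors.

**Example 3.** Let $K=2$ and $H=1$, and let $X_0$ reveal the mean. The mean of arm 1 is uniform on $\{0.9,0.4\}$ and that of arm 2 is uniform on $\{0.6,0.1\}$. Let the scores be uniform on $[0,1/2]$ in both states of arm 1, and uniform on $[1/2,1]$ in both states of arm 2. Each state of arm 1 beats the average $0.35$ of arm 2. Each state of arm 2 loses to the average $0.65$ of arm 1. So $\operatorname{gap}(p)=0$, while $J^*-J(p)=0.05$ for all $\eta$ and $\gamma$.

In this example, an arm never competes with a copy of itself, so nothing orders its own states. Resampling the training instances repairs this. For a set $\mathcal A$ of arms, let $\operatorname{ex}(\mathcal A)$ be $r^*-r(\pi_p)$ in the bandit with only those arms.

**Theorem 5.** *For any independent arms and any table $p$,*
$$\operatorname{ex}(\{1,\dots,K\})\le\sum_{i<j}\operatorname{ex}(\{i,j\}).$$

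The proof is in Appendix D. Now add the arm index to the state, which multiplies the number of cells by $K$. A *pooled arm* is a uniformly chosen arm of a fresh instance. A *resampled instance* consists of two independent pooled arms.

**Corollary 6.** *Consider a $K$-armed Bernoulli or Gaussian bandit with an arbitrary unknown product prior on $[0,1]^K$. Run (4) on resampled instances, with the parameters of Theorem 2 for two arms and accuracy $\varepsilon/K^2$. With probability at least $1-\delta$, the output satisfies $r^*-r(\pi_{p^L})\le\varepsilon$ in the $K$-armed bandit. The cost is polynomial in $K$, $n$, $1/\varepsilon$, and $1/\delta$.*

*Proof.* Pooled arms are i.i.d., so Theorem 2 applies with the partitions from Corollary 3. The arm indices are observed at the start. Therefore, the excess on resampled instances is an average of $K^2$ nonnegative terms, which include $\operatorname{ex}(\{i,j\})$ for all $i<j$. Now apply Theorem 5. ∎

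## 6 Concave Bayes Reward

Kveton et al. (2020) ask which policy classes have a concave Bayes reward. Such a class cannot be both small and exactly optimal.

**Theorem 7.** *Let $\{\pi_w\}$ be a class of $K$-armed Bernoulli bandit policies, indexed by a convex subset of $\mathbb R^d$. Suppose that for every product prior, $r(\pi_w)$ is concave in $w$ and attains $r^*$. Then $d\ge2^K-K-1$.*

The proof is in Appendix E. It uses only priors on $\{0,1\}^K$. For these priors, `ScoreTS` without warm-up represents the optimal policies exactly with $O(K^2)$ parameters.

## 7 Related Work

**Meta-learning to explore.** The closest works are Boutilier et al. (2020), Kveton et al. (2020), and Min et al. (2020). We take the algorithm and the gradient estimator from them. None of them proves convergence to the Bayes-optimal policy. Duan et al. (2016) train recurrent policies on sampled bandits. Ortega et al. (2019) and Mikulik et al. (2020) argue, and observe, that such training produces Bayes-optimal agents. Their argument concerns the maximizer of the training objective, and leaves open whether a gradient method finds it. Kveton et al. (2021) and Simchowitz et al. (2021) instead estimate the prior and pass it to a Bayesian algorithm.

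**Global convergence of policy gradients.** The tabular results of Agarwal et al. (2021) and Mei et al. (2020) would need exponentially many parameters here. Bhandari and Russo (2024) cover classes that are closed under policy improvement, including threshold rules for optimal stopping, and finite-horizon classes with separate parameters for each round. Our parameters are shared across rounds and arms, and improving an index policy need not give an index policy. Steps 2 and 3 in Appendix B follow their general strategy for a single arm, after Step 1 has derived the required structure from stationarity. The warm-up is a per-arm version of the exploratory restarts of Kakade and Langford (2002). It does not need to cover joint states with non-negligible probability. Lattimore (2026) studies policy gradient as the learning rule inside one instance, which is a different problem.

**Learning indices.** Indices can be learned through auxiliary single-arm problems (Duff, 1995; Nakhleh and Hou, 2022; Dhankhar et al., 2024), or computed from estimated arm models (Gast et al., 2022). Polynomial learnability of finite-state arms was therefore known, through methods that have the index computation built in. Our contribution is that gradient ascent on the bandit reward itself succeeds. Theorem 5 builds on the prevailing charges of Weber (1992), and the concave majorant in Appendix B is the ironing device of Myerson (1981).

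## 8 Conclusions

For independent arms and a geometric horizon, gradient ascent on sampled instances learns Bayes-optimal exploration in polynomial time, without concavity.

The result has three limits. First, Kveton et al. (2020) also allow fixed horizons, correlated priors, and contexts that change every round. The index theorem fails in those settings, and we make no claim about them. Second, our guarantee is for `ScoreTS`, and does not cover their softmax or recurrent policies. Third, our polynomials have high degree, so Theorem 2 is not a guide to practical tuning.

## Appendix A. Gradient Proofs

In all proofs, we draw the states and scores of every arm in advance. Replacing $Y_k$ by $\rho_{X_k}$ does not change expected rewards.

The *level* of pull $k$ of an arm is $\max_{l\le k}Z_l$. It is at most $u$ if and only if $k<\tau(u)$. The warm-up pulls have level $0$, and positive levels of different arms are almost surely distinct. An arm with score $u$ is not pulled while another arm has a lower score. So the policy performs the pulls in the lexicographic order of
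$$(\text{level},\ \text{arm index},\ k).\tag{8}$$
A pull with $j$ predecessors in this order is discounted by $\gamma^j$, where $\gamma^\infty=0$.

*Proof of Lemma 4.* We have $\tau(u)>\tau(a)$ if and only if some $k<H$ satisfies $k_0\le k\le\tau(a)$ and $Z_k\in(a,u]$. In that case, $\tau(a)=k$ and $\tau(u)=\sigma_k(u)$. Given $X_k$ and $k_0\le k$, the past of the arm, the score $Z_k$, and the future of the arm are independent. Summing over $k$ proves (5).

A pull at level $u>0$ is preceded by exactly $\tau(u)$ pulls of each other arm, where $\tau$ refers to that arm. Suppose that arm 1 uses a different table, with functions $\tilde G$ and $\tilde R$. By independence, the normalized reward after the warm-up is
$$\int G^{K-1}d\tilde R+(K-1)\int\tilde G\,G^{K-2}dR=-G(0)^{K-1}R(0)+\int(\tilde R\,dx+\tilde G\,dy).\tag{9}$$
We integrated by parts, and used $G(1)=0$ and $\tilde R(0)=R(0)$. The warm-up reward does not depend on the tables. Taking equal tables in (9) proves (6).

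Now fix $u$. Given the states and $k_0$, the indicators $\mathbf 1\{Z_k\le u\}$ for $k_0\le k<H$ are independent with means $P_{X_k}(u)$. So the conditional expectations that define $G(u)$ and $R(u)$ are multilinear in these means. Switching indicator $k$ from $0$ to $1$ matters only if $k\le\tau(u)$, and then it moves $\tau(u)$ from $k$ to $\sigma_k(u)$. Therefore, the derivatives of $G(u)$ and $R(u)$ in direction $\tilde p-p$ are
$$-\mathbb Q[\mu_sA_s(\tilde P_s-P_s)]\qquad\text{and}\qquad\mathbb Q[\mu_sB_s(\tilde P_s-P_s)],$$
evaluated at $u$. Substituting into (9) gives the derivative with respect to the table of arm 1. The reward after the warm-up is symmetric in the arms, so the total derivative is $K$ times larger. This is (7). ∎

## Appendix B. Analysis of `ScoreTS`

### B.1 Sketch

One arm sees the others as a deterministic stream that delivers reward $y$ in time $x$.

1. If the reward rate of the stream increased somewhere, the arm would gain by pausing there. This uses that the arm has the same law as the arms in the stream. So $y$ is almost concave in $x$, with a nonincreasing slope $\lambda$.
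2. Against a nonincreasing rate, the advantage of pulling in a state is close to a monotone function of $u$. So a policy improvement step can be imitated by a change of scores.
3. Hence, for most $u$, stopping at $\tau(u)$ almost solves problem (1) with payoff $\lambda(u)$.
4. By (2) and convexity, this implies near-optimality for $K$ arms.

### B.2 Suboptimality Bound

We allow general weights in place of $\mu_s$, which we need for cells.

**Proposition 8.** *Let the arms be i.i.d. Let $w_s:[0,1]\to[\kappa,1]$ be continuous, nondecreasing, and measurable in $s$. Define*
$$F_s(z)=\int_z^1w_s(B_s\,dx-A_s\,dy),\qquad e_s(z)=\max F_s-F_s(z),\qquad\mathcal E=\mathbb Q\Big[\int e_s\,dP_s\Big].$$
*Then $J^*-J(p)\le C\sqrt{K\mathcal E}+K(2\eta+\gamma^H)$.*

*Proof of Theorem 1.* Take $w_s=\mu_s$. By Fubini's theorem, (7) equals $K\mathbb Q[\int F_s\,d(\tilde P_s-P_s)]$. Let $\tilde p_s$ be uniform on a shrinking interval that contains the smallest maximizer of the continuous function $F_s$. Bounded convergence gives $K\mathcal E\le\operatorname{gap}(p)$. Now apply Proposition 8. ∎

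*Proof of Proposition 8.* We may assume that $\mathcal E\le1$, as the claim is trivial otherwise.

**Step 1: the stream is almost concave.** Since $0\le dy\le dx$, we can view $y$ as a nondecreasing $1$-Lipschitz function of $x\in[x(0),1]$. Let $\hat y$ be its least concave majorant. Let $\lambda\in[0,1]$ be the right derivative of $\hat y$, with $\lambda=0$ at $x=1$. Let $\omega=\hat y-y\ge0$.

We also view $\lambda$ and $\omega$ as functions of $u$. Then $\lambda$ is nonincreasing, $\omega(0)=\omega(1)=0$, and $dy=\lambda\,dx-d\omega$. We claim that
$$\max\omega\le\sqrt{K\mathcal E/\kappa}.\tag{10}$$

The function $1/w_s$ is positive and nonincreasing. By the second mean value theorem, for any $z\le b$ there is $z'\in[z,b]$ such that
$$\int_z^b(A_s\,dy-B_s\,dx)=\frac{F_s(z')-F_s(z)}{w_s(z)}\le\frac{e_s(z)}\kappa.$$
Let $(a,b)$ be a component of the open set $\{u:\omega(u)>0\}$. The gain from pausing one arm on this interval is
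$$\Gamma=\int_a^b\big[(G(a)-G)\,dy-(R-R(a))\,dx\big].$$
By (5), Fubini's theorem, and $\mu_s\le1$,
$$\Gamma=\mathbb Q\Big[\mu_s(a)\int_a^b\Big(\int_z^b(A_s\,dy-B_s\,dx)\Big)dP_s(z)\Big]\le\frac1\kappa\,\mathbb Q\Big[\int_a^be_s\,dP_s\Big].\tag{11}$$

Next we bound $\Gamma$ from below. On $(a,b)$ we have $G>0$, and so
$$dR=\frac{dy}{(K-1)G^{K-2}},\qquad-dG=\frac{dx}{(K-1)G^{K-2}}.$$
Since $\int_a^b(R-R(a))\,dx=\int_a^b(x(b)-x)\,dR$, we get $\Gamma=\int_a^b\psi\,dy$, where
$$\psi=G(a)-G-\frac{x(b)-x}{(K-1)G^{K-2}}=G(a)-\frac K{K-1}G+\frac{G(b)^{K-1}}{(K-1)G^{K-2}}.$$
The last term is bounded and nondecreasing in $u$. Hence $d\psi\ge-dG\ge dx/K$. Moreover, by Fubini's theorem,
$$\int_a^b\psi\,dx=\int_a^b(G(a)-G)\,dx-\int_a^b(x(b)-x)(-dG)=0.$$
The slope $\lambda$ is constant on $(a,b)$, and $\omega(a)=\omega(b)=0$. Therefore,
$$\Gamma=-\int_a^b\psi\,d\omega=\int_a^b\omega\,d\psi\ge\frac1K\int_a^b\omega\,dx.$$
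We combine this with (11) and sum over the components to get $\int\omega\,dx\le K\mathcal E/\kappa$. As a function of $x$, $\omega$ is $1$-Lipschitz and vanishes at both ends. So $(\max\omega)^2\le\int\omega\,dx$, which proves (10).

**Step 2: the Bellman residual is small.** Let $f_s=B_s-\lambda A_s$. This is the advantage of pulling in state $s$ over retiring for $\lambda(u)$, when the arm later stops at its first score above $u$.

Let $\tilde P_s:[0,1]\to[0,1]$ be any nondecreasing functions, measurable in $s$. We claim that
$$\mathbb Q\Big[\int w_s(\tilde P_s-P_s)f_s\,dx\Big]\le\mathcal E+H\max\omega\le\mathcal E_1:=2H\sqrt{K\mathcal E/\kappa}.\tag{12}$$
To see this, write $f_s\,dx=(B_s\,dx-A_s\,dy)-A_s\,d\omega$. Outside a countable set, $\tilde P_s$ is the distribution function of a probability measure on $[0,1]$. So the first part contributes at most $\max F_s-\int F_s\,dP_s$. After integrating by parts, the second part contributes
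$$\int\omega\,d(w_sA_s\tilde P_s)-\int\omega\,d(w_sA_sP_s)\le\max\omega,$$
because both integrators are nondecreasing with values in $[0,1]$. Applying $\mathbb Q$ and (10) proves (12).

For $s\in\mathcal S_{H-1}$, we have $A_s=1$ and $B_s$ is constant, so $f_s$ is nondecreasing in $u$. In the earlier layers,
$$f_s=(1-\gamma)(\rho_s-\lambda)+\gamma\,\mathbb E_s[P_{s'}f_{s'}],\tag{13}$$
and $f_s$ need not be monotone. We define $g_s=f_s$ on $\mathcal S_{H-1}$, and
$$g_s=(1-\gamma)(\rho_s-\lambda)+\gamma\,\mathbb E_s[P_{s'}g_{s'}^+]$$
in the earlier layers. By backward induction, $g_s\ge f_s$ and $g_s$ is nondecreasing in $u$. Thus $\iota_s=\mathbf 1\{g_s>0\}$ is nondecreasing.

Let $h_s=-P_s(1-\iota_s)f_s$. It is nonnegative, because $f_s\le g_s\le0$ when $\iota_s=0$. Inequality (12) with $\tilde P_s=\iota_sP_s$ gives
$$\mathbb Q\Big[\int h_s\,dx\Big]\le\mathcal E_1/\kappa.$$
Subtracting the two recursions, we get
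$$g_s-f_s=\gamma\,\mathbb E_s[P_{s'}\iota_{s'}(g_{s'}-f_{s'})+h_{s'}]\le\gamma\,\mathbb E_s[g_{s'}-f_{s'}+h_{s'}].$$
Iterating shows that $\gamma^k\mathbb E[g_{X_k}-f_{X_k}]\le\mathbb Q[h_s]$ for every $k<H$ and every $u$. Hence
$$\mathbb Q\Big[\int(g_s-f_s)\,dx\Big]\le H\mathcal E_1/\kappa.\tag{14}$$

The Bellman residual is $\Delta_s=f_s^+-P_sf_s\ge0$. Since $f_s^+\le\iota_sg_s$, we have
$$\Delta_s\le(\iota_s-P_s)f_s+(g_s-f_s).$$
We multiply by $w_s\in[\kappa,1]$, and apply (14) and (12) with $\tilde P_s=\iota_s$. This gives
$$\mathbb Q\Big[\int\Delta_s\,dx\Big]\le\frac{2H\mathcal E_1}{\kappa^2}=\frac CK\sqrt{K\mathcal E}.\tag{15}$$

**Step 3: one arm stops almost optimally.** Fix $u$ and write $\lambda=\lambda(u)$. For $s\in\mathcal S$, let $V_s=\lambda+P_sf_s$. This is the value of retiring for $\lambda$ at the first score above $u$, without warm-up. For $s\in\mathcal S_H$, let $V_s$ be the normalized value of pulling forever. Then $0\le V_s\le\phi_s(\lambda)\le1$.

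For every $s\in\mathcal S$, we have $\lambda+f_s=(1-\gamma)\rho_s+\gamma\mathbb E_s[V_{s'}]$. This is (13) in the earlier layers, and the definition of $B_s$ in the last one. Comparing $V_s+\Delta_s=\max\{\lambda,\lambda+f_s\}$ with (1), we get
$$\phi_s(\lambda)-V_s\le\Delta_s+\gamma\,\mathbb E_s[\phi_{s'}(\lambda)-V_{s'}].$$
Let $\phi=\mathbb E[\phi_{X_0}]$. Iterating over $H$ layers gives $\phi(\lambda)-\mathbb E[V_{X_0}]\le\mathbb Q[\Delta_s]+\gamma^H$.

Since $k_0=0$ with probability at least $1-\eta$, we also have $R(u)+\lambda G(u)\ge\mathbb E[V_{X_0}]-\eta$. Now we integrate over $u$ and use (15) to obtain
$$\int\big(\phi(\lambda)-R-\lambda G\big)\,dx\le\mathcal B:=\frac CK\sqrt{K\mathcal E}+\gamma^H+\eta.\tag{16}$$

**Step 4: from one arm to $K$ arms.** Let $\xi(\ell)=\int\mathbf 1\{\lambda\le\ell\}\,dx$. Since $\lambda$ is nonincreasing, the set $\{\lambda\le\ell\}$ corresponds to the values of $x$ between $1-\xi(\ell)$ and $1$. Since $G=(1-x)^{1/(K-1)}$, it follows that
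$$(K-1)\,\xi(\ell)^{K/(K-1)}=K\int\mathbf 1\{\lambda\le\ell\}\,G\,dx.$$
By Young's inequality,
$$\phi'(\ell)^K\ge K\phi'(\ell)\xi(\ell)-(K-1)\xi(\ell)^{K/(K-1)}=K\int\mathbf 1\{\lambda\le\ell\}\big(\phi'(\ell)-G\big)\,dx.$$
We integrate over $\ell\in[0,1]$, and use (2), $\phi(1)=1$, and (16). This gives
$$1-J^*\ge K\int\big(1-\phi(\lambda)-(1-\lambda)G\big)\,dx\ge K\int(1-R-G)\,dx-K\mathcal B.$$
Integration by parts gives
$$K\int(1-R-G)\,dx=KG(0)^{K-1}\big(1-R(0)-G(0)\big)-K\int G^{K-1}dR+G(0)^K.$$
The first term on the right is nonnegative. The second is at least $-J(p)$ by (6). The third is at least $(1-\eta)^K\ge1-K\eta$. Therefore, $J^*-J(p)\le K\eta+K\mathcal B$, as claimed. ∎

## Appendix C. Analysis of `GradBand`

Throughout this appendix, the arms are i.i.d. and $p\in\mathcal W$. Let $q_c=\mathbb Q[\mathbf 1\{s\in c\}]$, so that $q_c\le1$ and $\sum_cq_c\le H$. Define
$$D_c(z)=K\,\mathbb Q\Big[\mathbf 1\{s\in c\}\int_z^1\mu_s(B_s\,dx-A_s\,dy)\Big].$$
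By (7), the derivative of $J$ toward $\tilde p\in\mathcal W$ is $\langle D,\tilde p-p\rangle$. Both $|D_c|$ and the oscillation of $D_c$ are at most $Kq_c$. Let
$$\operatorname{gap}_N(p)=\sum_c\Big(\max_{z\in[0,1]}D_c(z)-\int_0^1D_cp_c\,dz\Big).$$
The maximum is over all scores, and not only over bins.

### C.1 Effect of Cells

**Lemma 9.** $J^*-J(p)\le C\sqrt{\operatorname{gap}_N(p)+8K\vartheta}+K(2\eta+\gamma^H)$.

*Proof.* We apply Proposition 8, where $w_s$ is the $\mathbb Q$-average of $\mu$ over the cell of $s$. On cells with $q_c=0$, we take $w_s=1$.

We can write $A_s=(1-\gamma)+\gamma\mathbb E_s[\cdot]$ and $B_s=(1-\gamma)\rho_s+\gamma\mathbb E_s[\cdot]$, where each bracket is a $[0,1]$-valued function of the next state. So $|A_s-A_{\bar s}|\le\vartheta_s$ and $|B_s-B_{\bar s}|\le\vartheta_s$. For a cell $c$ with representative $\bar s$, this gives
$$|F_s-F_{\bar s}|\le2\vartheta_s\ \text{ for }s\in c,\qquad|D_c/K-q_cF_{\bar s}|\le2\,\mathbb Q[\mathbf 1\{s\in c\}\vartheta_s].$$
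The map $F\mapsto\max F-\int Fp_c$ is $2$-Lipschitz in the supremum norm. Hence $K\mathcal E\le\operatorname{gap}_N(p)+8K\vartheta$. ∎

### C.2 Effect of Weight Decay

**Lemma 10.** *Let $\beta\le1$, $\chi=\beta/(48\Lambda)$, and $M\ge\Lambda/(\beta\chi)$. Let $\hat p=\Pi(D/\beta)$. If $\|\hat p-p\|\le\chi$, then $\|p\|\le3N$ and $\operatorname{gap}_N(p)\le2N^2\beta$.*

*Proof.* By (5), $G$ and $R$ are Lipschitz, with $-G'=\mathbb Q[\mu_sA_sp_s]$ and $R'=\mathbb Q[\mu_sB_sp_s]$ almost everywhere. Hence
$$\sum_cp_cD_c'=-K(R'x'+G'y')=0,\tag{17}$$
where the last equality follows from the definitions of $x$ and $y$. This is the conservation law mentioned in Section 3.3.

Let $|\cdot|$ be the Euclidean norm over cells. We have $|D_c'|\le Kq_cx'$ and $x'\le K\sum_cq_cp_c$. So
$$|D'(u)|\le K^2|q|^2|p(u)|\le\Lambda|p(u)|.$$
Let $\bar D$ be the average of $D$ on each bin. Then $\|D-\bar D\|\le\|D'\|/M\le\beta\chi\|p\|$.

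The projection has the form $\hat p_c=\chi+(\bar D_c-t_c)^+/\beta$ for constants $t_c\le\max\bar D_c$. Let $v_c=(D_c-t_c)^+$ and $v_{\max}=\max_u|v(u)|$. Since $\|p\|\ge\sqrt N$,
$$\|v-\beta p\|\le\|D-\bar D\|+\beta\chi\sqrt N+\beta\|\hat p-p\|\le3\beta\chi\|p\|.$$
As $\chi\le1/192$, this implies $\beta\|p\|\le2\|v\|\le2v_{\max}$.

By (17), the derivative of $|v|^2$ is $2\sum_c(v_c-\beta p_c)D_c'$. So by the Cauchy–Schwarz inequality,
$$v_{\max}^2-\min_u|v(u)|^2\le6\Lambda\beta\chi\|p\|^2=\frac{\beta^2\|p\|^2}8\le\frac{v_{\max}^2}2.$$
On the other hand, each $p_c$ integrates to one, so
$$\min_u|v(u)|\le\int_0^1|v|\,du\le\beta N+\|v-\beta p\|\le\beta N+\frac{v_{\max}}{32}.$$
The last two displays give $v_{\max}\le\frac32\beta N$. Thus $\|p\|\le3N$.

Finally,
$$\operatorname{gap}_N(p)=\sum_c(\max D_c-t_c)+\sum_c\int_0^1(t_c-\bar D_c)\hat p_c\,dz+\langle D,\hat p-p\rangle.$$
The first term is at most $Nv_{\max}$. The second is at most $\chi\sum_c\int(t_c-\bar D_c)\le\chi KH$. The third is at most $\chi K\sqrt H$. Their sum is at most $\frac32N^2\beta+\beta/48\le2N^2\beta$. ∎

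### C.3 Convergence

*Proof of Theorem 2.* We follow the standard analysis of projected stochastic gradients (Ghadimi et al., 2016).

Condition on all states and warm-up lengths. Then $J(p)$ is the integral of a $[0,1]$-valued function of the scores against the product of their densities. Each arm contributes at most $H$ factors, from distinct cells. So the second derivative of $J$ in direction $v$ is at most $(K\sqrt H\|v\|)^2=\Lambda\|v\|^2$ in absolute value.

Differentiating the same product once shows that (3) is unbiased in all directions $\tilde p-p$ with $\tilde p\in\mathcal W$. Rewards collected before a draw do not depend on it, so dropping them does not change the mean. Thus $\mathbb E[\hat g^j\mid p^j]$ equals $\bar D$ up to a constant in each cell, and $\Pi$ ignores such constants.

The vector $\nabla\log p_c(Z)$ equals $M/p_c(Z)$ on the bin of $Z$ in cell $c$, and is zero elsewhere. Its norm is at most $\sqrt M/\chi$. There are at most $KH$ draws, and the sum of absolute rewards has second moment at most $2\mathbb E[T^2]\le4n^2$. So the noise $\zeta_j=\hat g^j-\mathbb E[\hat g^j\mid p^j]$ satisfies
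$$\mathbb E\|\zeta_j\|^2\le\frac{4K^2H^2M}{\chi^2m}\le\frac{\beta\delta}L.$$
By Markov's inequality, $\sum_{j<L}\|\zeta_j\|^2\le\beta$ with probability at least $1-\delta$. We assume this event from now on.

Let $J_\beta(p)=J(p)-\frac\beta2\|p\|^2$. It is $2\Lambda$-smooth on $\mathcal W$, and its range has length at most $NM$. Let $\hat U_j=(p^{j+1}-p^j)/\alpha$, and let $U_j$ be the same quantity with $\hat g^j$ replaced by its conditional mean. The properties of projections give
$$\langle\hat g^j-\beta p^j,\hat U_j\rangle\ge\|\hat U_j\|^2,\qquad\|U_j-\hat U_j\|\le\|\zeta_j\|.$$
Since $\alpha=1/(2\Lambda)$, smoothness gives
$$J_\beta(p^{j+1})-J_\beta(p^j)\ge\frac\alpha2\|\hat U_j\|^2-\alpha\langle\zeta_j,\hat U_j\rangle\ge\frac\alpha4\|\hat U_j\|^2-\alpha\|\zeta_j\|^2.\tag{18}$$
Summing over $j$, we get $\sum_{j<L}\|U_j\|^2\le16\Lambda NM+10\beta\le18\Lambda NM$. So some $j<L$ has $\|U_j\|\le\beta\chi$.

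For $p\in\mathcal W$ and any vector $g$, the ratio $\|\Pi(p+ag)-p\|/a$ is nonincreasing in $a>0$ (Beck, 2017, Theorem 10.9). We take $g=D-\beta p^j$, and compare $a=\alpha$ with $a=1/\beta$. This gives $\|\Pi(D/\beta)-p^j\|\le\chi$. By Lemmas 9 and 10, $\|p^j\|\le3N$ and
$$J^*-J(p^j)\le C\sqrt{2N^2\beta+8K\vartheta}+K(2\eta+\gamma^H)\le3\varepsilon_0.$$
It remains to pass to the last iterate. By (18),
$$J(p^L)\ge J_\beta(p^L)\ge J_\beta(p^j)-\alpha\beta\ge J(p^j)-5N^2\beta\ge J(p^j)-\varepsilon_0.$$
Hence $r^*-r(\pi_{p^L})\le4n\varepsilon_0=\varepsilon$. ∎

*Proof of Corollary 3.* The algorithm makes $mL$ runs of expected length $n$, and $\Pi$ consists of $N$ projections onto simplices. So it suffices to find a partition with polynomial $N$ and the required distortion.

For Bernoulli arms, singleton cells give $N=H(H+1)/2$ and $\vartheta=0$.

For Gaussian arms, in each layer we cut the range $[-b,H+b]$ of the reward sum into intervals of length at most $h$, and put all other sums in one cell. Given the sum $S$ of $k$ rewards, the posterior is proportional to $e^{\theta S-k\theta^2/2}$ times the prior.

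If two sums differ by at most $h$, the ratio of their posteriors lies in $[e^{-h},e^h]$. So the posteriors are within $h$ in total variation, and their means are within $h$. The next sum is $S+\theta+\mathcal N(0,1)$, so the next-state laws are within $2h$. Thus $\vartheta_s\le3h$ in the interval cells.

The remaining cell has probability at most $2e^{-b^2/(2H)}$, and $\vartheta_s\le2$ always. Therefore,
$$\vartheta\le H\big(3h+4e^{-b^2/(2H)}\big).$$
This meets the condition of Theorem 2 for polynomially bounded $1/h$ and $b$. ∎

## Appendix D. Reduction to Two Arms

*Proof of Theorem 5.* We use the same states and scores in the $K$-armed bandit and in all two-armed bandits. By (8), the relative order of two pulls does not depend on which other arms are present.

Let $\bar r$ be the Bayes reward of $\pi_p$ when each reward is replaced by the charge of its pull. Then
$$\operatorname{ex}=\big(\bar r-r(\pi_p)\big)+\big(r^*-\bar r\big).$$
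We bound each term by the sum of its values on pairs.

**First term.** Fix arm $i$ and let
$$S_k=\mathbb E\Big[\sum_{l\ge k}\gamma^l(\rho_{X_l}-\underline\nu_l)\ \Big|\ X_0,\dots,X_k\Big].$$
Apply (2) to one arm started at $X_k$. It says that $\sum_{l\ge k}\gamma^l\rho_{X_l}$ and $\sum_{l\ge k}\gamma^l\min_{k\le l'\le l}\nu_{X_{l'}}$ have the same conditional mean. Hence $S_k\ge0$ and $S_0=0$.

For $j\ne i$, let $W_{j,k}$ be $\gamma$ raised to the number of pulls of arm $j$ that precede pull $k$ of arm $i$. Let $W_k=\prod_{j\ne i}W_{j,k}$. These variables are nonincreasing in $k$. Given $X_0,\dots,X_k$, they are independent of the later states of arm $i$. So the contribution of arm $i$ to the first term is
$$\sum_{k\ge0}\mathbb E\big[W_k\gamma^k(\underline\nu_k-\rho_{X_k})\big]=\sum_{k\ge0}\mathbb E[W_k(S_{k+1}-S_k)]=\sum_{k\ge1}\mathbb E[S_k(W_{k-1}-W_k)].$$
We have $W_{k-1}-W_k\le\sum_{j\ne i}(W_{j,k-1}-W_{j,k})$. The summand for $j$ yields exactly the contribution of arm $i$ in the bandit $\{i,j\}$.

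**Second term.** Fix $\ell\in[0,1]$. Call a pull *high* if its charge exceeds $\ell$, and *low* otherwise. For a high pull, let $a$ and $b$ be its numbers of high and low predecessors. Summing $\gamma^a$ over all high pulls gives $n(1-\gamma^{\#(\ell)})$. So by (2),
$$r^*-\bar r=\int_0^1\mathbb E\Big[\sum_{\text{high pulls}}\gamma^a(1-\gamma^b)\Big]d\ell.$$
Consider a high pull of arm $i$. Let $a_j$ and $b_j$ count its high and low predecessors in arm $j$. Charges are nonincreasing along an arm, so $b_i=0$. Therefore,
$$\gamma^a(1-\gamma^b)\le\sum_{j\ne i}\gamma^{a_i+a_j}(1-\gamma^{b_j}).$$
The summand for $j$ is the contribution of this pull in the bandit $\{i,j\}$. ∎

## Appendix E. Concave Policy Classes

*Proof of Theorem 7.* For $\theta\in\{0,1\}^K$, let $r_\theta(w)$ be the expected reward of $\pi_w$ in instance $\theta$. It is concave in $w$, because a point mass is a product prior.

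Fix a permutation $\sigma$ of the arms. Take independent $\theta_i\sim\mathrm{Ber}(a_i)$ with $1>a_{\sigma(1)}>\dots>a_{\sigma(K)}>0$. A policy whose first success is in round $t$ earns discounted reward at most $n\gamma^{t-1}$, with equality only if all later pulls succeed. For $j\le K$, its first $j$ pulls all fail with probability at least $\prod_{l\le j}(1-a_{\sigma(l)})$. Equality holds only if, while it sees only failures, these pulls are almost surely the arms $\sigma(1),\dots,\sigma(j)$.

So every optimal policy tries the arms in the order $\sigma$ until it succeeds, and succeeds in every later round. Let $w_\sigma$ be an optimal parameter for this prior. Every instance has positive probability. Therefore, with $z_i=1-\theta_i$,
$$r_\theta(w_\sigma)=n\sum_{j=1}^K\gamma^{j-1}z_{\sigma(1)}\cdots z_{\sigma(j-1)}(1-z_{\sigma(j)})\quad\text{for all }\theta.\tag{19}$$

When all $a_i=1/2$, the same bounds show that every $w_\sigma$ is optimal. So the concave function $\sum_\theta r_\theta$ is maximal, and hence constant, on the convex hull of the points $w_\sigma$. Concave functions with a constant sum are affine. Thus $w\mapsto(r_\theta(w))_\theta$ is affine on this hull, and the differences of the vectors in (19) span a space of dimension at most $d$.

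Now swap positions $j$ and $j+1$ in $\sigma$. This changes (19) by
$$\gamma^{j-1}\Big(\prod_{i\in U}z_i-\prod_{i\in U'}z_i\Big),$$
where $U$ and $U'$ are the sets of the first $j$ arms before and after the swap. Any two $j$-element sets that differ in one element arise in this way, and such exchanges connect all $j$-element sets. Distinct multilinear monomials are linearly independent on $\{0,1\}^K$. Therefore,
$$d\ge\sum_{j=1}^{K-1}\Big(\binom Kj-1\Big)=2^K-K-1.\qquad∎$$
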